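# Sharp Reliability Guarantees from Approximate Threshold Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold calibration was introduced so that users of a probabilistic forecast could predict the loss of threshold decisions. In practice it is enforced only up to an error $\epsilon$, and only for thresholds in some range $[-L,L]$. We ask how large the error in predicted loss, the reliability gap, can then be. For Gaussian forecasters with regularly distributed parameters, we prove that the worst case has order

$$\epsilon^{1/3}+\frac{1}{L^2\log^2(1/\epsilon)},$$

with matching bounds uniformly in $\epsilon$ and $L$. On a fixed range, certifying a gap $\gamma$ therefore requires a calibration error of $\exp(-\Theta(\gamma^{-1/2}))$. The answer depends strongly on the model family. Transformation models and linear pools fall into three explicit classes: the rate is a cube root, it is at best logarithmic, or the gap can be positive at $\epsilon=0$. For an arbitrary forecaster, exact threshold calibration guarantees zero gap if and only if it guarantees full distribution calibration. This holds for every Gaussian forecaster and fails for Gaussian-Laplace mixtures.

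## 1 Introduction

A calibration certificate is useful when it bounds an error that its holder cares about. Suppose a hospital books a new patient whenever a current patient is likely to leave within three days. Before adopting this rule, it uses the forecasts to estimate how often a booked bed will still be occupied after seven days. The difference between a predicted cost of this kind and its true value is the **reliability gap**.

Sahoo, Zhao, Chen and Ermon [1] proposed **threshold calibration** to remove this gap for all threshold rules and all threshold losses. Their guarantee concerns exact calibration. Their algorithm, however, stops when the threshold calibration error (TCE) falls below $\epsilon$, and its implementation checks a bounded range of thresholds. What does this weaker certificate say about the reliability gap?

The question turns out to be one of tomography. A Gaussian forecast is a point in a plane, and the groups checked by threshold calibration are half-planes, with one direction for each threshold. A bounded range of thresholds leaves a wedge of directions unchecked, in which miscalibration can hide.

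We make three contributions. First, we determine the worst-case gap for Gaussian forecasters up to constants, including the whole transition from a logarithmic rate to a cube-root rate as the range grows. Second, we characterize the forecasters for which exact threshold calibration removes the gap. The two model families used in [1] fall on opposite sides of this characterization. Third, we classify a broad class of families by their rates, and we extend the logarithmic lower bound to nonlinear analytic families.

## 2 Preliminaries

### 2.1 Notation and Forecasting Setup

A forecaster $h$ maps features $X$ to a CDF $F=h[X]$ for a real label $Y$. All forecast CDFs are continuous and strictly increasing on $\mathbb R$. Put $Z=F(Y)$. We fix $h$ and the law of $X$, and vary the **label law**, which is the conditional law of $Y$ given $X$.

### 2.2 Threshold Calibration and the Reliability Gap

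A **threshold group** is an event $A=\{F(y)\le\alpha\}$, with $y\in\mathbb R$ and $\alpha\in[0,1]$. For any event $A$, let

$$e(A)=\int_0^1\big|\Pr[Z\le c,\,A]-c\Pr[A]\big|\,dc .$$

The error defined in [1] is $\mathrm{TCE}(h,y,\alpha)=e(A)/\Pr[A]+e(A^c)/\Pr[A^c]$, where $A$ is the threshold group and $0/0=0$. Write $\mathrm{TCE}_L$ for its supremum over $|y|\le L$ and all $\alpha$. We call these groups **audited**. The forecaster is threshold-calibrated if $\mathrm{TCE}_\infty=0$. It is distribution-calibrated [2] if $Z$ is uniform conditionally on $F$.

For a rule based on $F(y_0)$ and a loss with threshold $y_1$, define

$$\Delta(y_0,\alpha,y_1)=\Big|\mathbb E\big[(\mathbb I(Y\le y_1)-F(y_1))\,\mathbb I(F(y_0)\le\alpha)\big]\Big| .$$

This is the reliability gap of a loss that charges one unit for a single outcome-action pair. The largest gap over threshold rules at $y_0$ and losses at $y_1$ with costs in $[0,1]$ lies between $\sup_\alpha\Delta$ and $3\sup_\alpha\Delta$. It therefore suffices to study $\Delta$.

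### 2.3 Model Families

**Definition 1** (Index Family). *An index family has the form*

$$F_\theta(y)=G(u_y(\theta)),\qquad u_y(\theta)=b_0(y)+\langle\theta,b(y)\rangle,\qquad\theta\in\Theta\subset\mathbb R^d .$$

*Here $G$ is an increasing $C^1$ diffeomorphism from an open interval $I$ onto $(0,1)$. The functions $b_0,b$ are continuous, and the vectors $b(y)$ are nonzero and span $\mathbb R^d$.*

Gaussians are the case $G=\Phi$, $\theta=(-\mu/\sigma,1/\sigma)$, $b_0=0$ and $b(y)=(1,y)$. Transformation models and mixtures of fixed components (linear pools) give further examples. In an index family, threshold groups are half-spaces with normal $b(y)$.

A forecaster $h[X]=F_{\theta(X)}$ is **regular** if $\theta(X)$ has a bounded density $\pi$, with compact support in $\Theta$, that is bounded away from zero on some ball.

## 3 Reliable Decision-Making with Approximate Calibration

### 3.1 Problem Setup

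The provider of the forecasts certifies that $\mathrm{TCE}_L\le\epsilon$. Decision makers use thresholds in a compact interval $J\subset[-L,L]$ and know nothing else about the labels.

**Definition 2** (Reliability Modulus). *The modulus $\omega_J(\epsilon,L)$ is the supremum of $\Delta(y_0,\alpha,y_1)$ over $y_0,y_1\in J$, $\alpha\in[0,1]$, and all label laws with $\mathrm{TCE}_L\le\epsilon$.*

Rates are stated for $0<\epsilon\le1/2$. Unless noted otherwise, the constants in $\lesssim$ and $\asymp$, and those written $C$, depend only on the family, $\pi$ and $J$. All proofs are in Appendix A.

### 3.2 Matched Thresholds

When the rule and the loss share a threshold, the model family plays no role.

**Proposition 1.** *For any forecaster, $\mathrm{TCE}_L\le\epsilon$ implies $\Delta(y,\alpha,y)\le6\epsilon^{1/3}$ for all $|y|\le L$ and all $\alpha$. The exponent cannot be improved.*

Theorem 1 of [1] is stated for every pair of a rule and a loss, but its proof considers only $y_0=y_1$. The hospital example has $y_0\ne y_1$, and this case behaves differently.

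### 3.3 Gaussian Forecasters

By an affine change of units, we may take $J=[-1,1]$.

**Theorem 1.** *For every regular Gaussian forecaster, uniformly over $2\le L\le\infty$,*

$$\omega_{[-1,1]}(\epsilon,L)\asymp\epsilon^{1/3}+\frac1{L^2\log^2(1/\epsilon)} .$$

The cube-root rate thus holds exactly when $L\gtrsim\epsilon^{-1/6}/\log(1/\epsilon)$. The provider must audit thresholds far beyond those that any decision maker uses. The corresponding groups need not be small, since they split the forecasts almost entirely by variance.

For the lower bound, we add to the true CDF a wave of frequency $N\asymp L\log(1/\epsilon)$ in the unchecked direction. Monotonicity of the CDF limits its amplitude to $1/N$. Integrating it up to a decision boundary gives another factor $1/N$.

For the upper bound, analytic continuation controls all frequencies up to $N$. Ordinary smoothing at that scale would give an error of $1/N$. However, the gap is the discrepancy of a quadrant, and the audit controls each of its two edges at much higher frequencies. Only a square of side $1/N$ at the corner is unresolved. Lemma 2 makes this precise, without any smoothness assumption on the label law.

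Restricting the probability levels has the same effect as restricting the thresholds.

**Corollary 1.** *Suppose all thresholds are audited, but only at levels $\alpha\in[\tau,1-\tau]$. For sufficiently small $\tau$, the worst-case gap in the setting of Theorem 1 has order*

$$\epsilon^{1/3}+\frac1{\log(1/\tau)\log^2(1/\epsilon)} .$$

In particular, the grid of levels $j/K$ used in Algorithm 2 of [1] certifies no better than order $\log^{-3}(1/\epsilon)$ when $K$ is polynomial in $1/\epsilon$.

## 4 Dependence on the Model Family

### 4.1 Comparison to Distribution Calibration

Call a bounded measurable function $g(F)$ **invisible** if $\mathbb E[g\,\mathbb I_A]=0$ for every threshold group $A$.

**Theorem 2.** *For any forecaster, the following are equivalent.*

1. *Every label law that makes it threshold-calibrated gives $\Delta(y_0,\alpha,y_1)=0$ for all $y_0,\alpha,y_1$.*
2. *Every label law that makes it threshold-calibrated makes it distribution-calibrated.*
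3. *Every invisible function is zero almost surely.*

The main observation is that statement 1 makes the invisible functions closed under multiplication by functions of $F(y_1)$. Repeated multiplication then tests the entire forecast.

**Proposition 2.** *(a) Every Gaussian forecaster, regular or not, satisfies the conditions of Theorem 2.*

*(b) Let $F(y)=\sum_k w_kG_k(a_k+\beta_ky)$ be a location-scale mixture with at least two components. Suppose its free parameters have a density bounded away from zero on a ball, and that distinct parameters in this ball give distinct CDFs. Then the conditions of Theorem 2 fail.*

Threshold calibration was proposed as a relaxation of distribution calibration that preserves reliability. For Gaussian forecasters the two exact notions coincide. For mixtures the relaxation is strict, but a positive gap becomes possible, so Theorem 1 of [1] does not hold as stated when $y_0\ne y_1$.

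### 4.2 A Classification of Index Families

Let $\mathcal C_L$ be the closure of $\{\lambda b(y):\lambda\in\mathbb R,\ |y|\le L\}$, and let $\mathcal C=\mathcal C_\infty$.

**Theorem 3.** *For a regular forecaster in an index family, exactly one of the following holds.*

1. *$\mathcal C=\mathbb R^d$. Then $\omega_J(\epsilon,\infty)\asymp\epsilon^{1/3}$ for every $J$.*
2. *$\mathcal C\ne\mathbb R^d$, but no nonzero homogeneous polynomial vanishes on $\mathcal C$. Then $\omega_J(\epsilon,\infty)\to0$ as $\epsilon\to0$, while $\omega_J(\epsilon,\infty)\gtrsim\log^{-2}(1/\epsilon)$ for all sufficiently large $J$. If $d=2$ and $b(J)$ lies in the interior of $\mathcal C$, then also $\omega_J(\epsilon,\infty)\lesssim\log^{-2}(1/\epsilon)$.*
3. *A nonzero homogeneous polynomial vanishes on $\mathcal C$. Then $\omega_J(0,\infty)>0$ for all sufficiently large $J$.*

With all thresholds audited and $J$ large, no rate strictly between $\epsilon^{1/3}$ and $\log^{-2}(1/\epsilon)$ occurs in these families.

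### 4.3 Nonlinear Families

The logarithmic lower bound does not require the groups to be half-spaces.

**Theorem 4.** *Fix $L<\infty$, and let $\theta(X)$ have a density bounded away from zero near $\theta^0$. Suppose $F_\theta(y)$ extends continuously to $U\times[-L,L]$, where $U$ is a complex neighborhood of $\theta^0$, and that this extension is holomorphic in $\theta$. Suppose also that, at $\theta^0$:*

- *some real vector $v$ satisfies $\langle v,\nabla_\theta F(y)\rangle\ne0$ for all $|y|\le L$;*
- *$\nabla_\theta F(y_0)$ and $\nabla_\theta F(y_1)$ are linearly independent for some $y_0,y_1\in J$.*

*Then $\omega_J(\epsilon,L)\gtrsim\log^{-2}(1/\epsilon)$, with a constant that may depend on $L$.*

## 5 Examples

**Gaussian-Laplace Mixtures.** When both weights are positive, the kink of the density identifies the Laplace location, and the tails identify its scale and weight. The family is therefore identifiable, and Proposition 2(b) applies to every regular forecaster in it.

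**Student and Skew-Normal Forecasts.** A location parameter supplies $v$ in Theorem 4. If $f$ is the forecast density, then $(\partial_\mu F,\partial_\sigma F)=-f(y)\,(1,(y-\mu)/\sigma)$. Any two distinct thresholds therefore have independent gradients, and the theorem applies.

**Linear Pools.** Consider a weighted average of Gumbel CDFs at fixed locations $m_0<\dots<m_d$. With $x=\exp(-e^{-y})$ and $\lambda_j=e^{m_j}$, the components are $x^{\lambda_j}$. This is an index family with $G$ the identity and $b_j=x^{\lambda_j}-x^{\lambda_0}<0$ for $1\le j\le d$. Hence $\mathcal C\ne\mathbb R^d$ when $d\ge2$.

- For $d=2$, the ratio $b_2/b_1$ is strictly monotone, because it is a secant slope of a strictly convex power. Every $b(y)$ is thus interior to $\mathcal C$. For large $J$ the rate is exactly $\log^{-2}(1/\epsilon)$, even with all thresholds audited.
- For $d\ge3$ and $m_j=j$, the numbers $\lambda_j$ are linearly independent over $\mathbb Q$ because Euler's number is transcendental. The components are then algebraically independent, and case 2 holds. Threshold calibration implies distribution calibration, however many components there are.
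- For $d\ge3$ and $m_j=j\log2$, each $b_j$ is a polynomial in $x$. Homogeneous polynomials of degree $k$ form a space of dimension at least $\binom{k+2}2$, and substituting $b$ maps them into a space of dimension at most $k2^d+1$. For large $k$ this map has a kernel, so case 3 holds.

## 6 Related Work

**Calibration.** Gneiting and Resin [3] call the notion of [1] strong threshold calibration. They separate it from distribution calibration using four partially overlapping CDFs, and they remark that calibration hierarchies can collapse on small classes. Under a countability assumption, they also obtain the $\epsilon=0$ case of Proposition 1. See [4] for the current hierarchy of exact notions. Under geometric conditions, calibration for all elicitable binary properties implies distribution calibration [5]. Our results concern only threshold groups, and we are not aware of earlier sharp bounds on the reliability gap in terms of TCE.

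**Cramér–Wold Theorems.** Proposition 2(a) applies the Cramér–Wold argument [6]. The polynomial criterion for recovering a measure from its projections is due to [7, 8]. The closest quantitative work is that of Cholaquidis [9], who studies recovery in Wasserstein distance. He shows that a Hölder bound holds exactly for dense sets of directions, and he obtains the sharp rate $1/\log(1/\epsilon)$ for a fixed angular gap under a Remez condition. The cases of Theorem 3 parallel his geometric regimes. His constants do not match as the angular gap closes, and passing from a Wasserstein bound to quadrant probabilities costs a square root. Theorem 1 is sharp uniformly in the angle, and it gives the exponent 2 where that route would give $1/2$.

**Tomography and Smoothing.** Visible and invisible directions are classical in limited-angle tomography [10]. The operator behind Proposition 2(b) is John's ultrahyperbolic operator [11]. Lemma 2 is a variant of the bivariate Esseen inequality [12], built from Selberg's functions [13]. We also use the standard cutoffs of analytic microlocal analysis [14] and a classical Phragmén–Lindelöf argument.

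## 7 Limitations and Societal Impact

Our results concern population errors and worst-case label laws. The lower-bound examples oscillate rapidly, and real data may behave better. These examples already meet the stopping rule of [1] on the audited range, so its recalibration procedure would return them unchanged.

Apart from Proposition 1, our upper bounds require the deployed forecaster to belong to the stated family. This holds for a network with Gaussian outputs, but usually not after isotonic recalibration. We do not determine the exact rate in case 2 of Theorem 3 when $d\ge3$, or for general nonlinear families. For mixtures, we prove that the gap can be positive but do not estimate its size.

In high-stakes uses, a small TCE should not be reported as a comparable bound on the error in predicted loss. When the rule and the loss are known, their gap can be estimated directly.

## 8 Conclusion

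The value of a threshold calibration certificate depends on the model family and on the range audited. For Gaussian forecasters, the sharp guarantee moves from an inverse squared logarithm to a cube root as the range grows. For any forecaster, an exact certificate rules out every reliability gap precisely when it also certifies distribution calibration.

## A Proofs

The upper bounds use only that $e(A)\le\epsilon$ for every audited group, which follows from $\mathrm{TCE}_L\le\epsilon$.

### A.1 Proof of Proposition 1

Let $V=F(y)$, so that $\{Y\le y\}=\{Z\le V\}$. Let $Z'$ be uniform and independent of $F$, and set $k=\lceil\epsilon^{-1/3}/2\rceil\le\epsilon^{-1/3}$. For $1\le j\le k$, the event $A_j=\{(j-1)\alpha/k<V\le j\alpha/k\}$ has $e(A_j)\le2\epsilon$. Hence some $c\in[j\alpha/k,\,j\alpha/k+1/k]$ satisfies

$$\big|\Pr[Z\le c,A_j]-\Pr[Z'\le c,A_j]\big|\le2\epsilon k .$$

On $A_j$ we have $V\le c\le V+2/k$, so

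$$\Pr[Z\le V,A_j]\le\mathbb E[V\mathbb I_{A_j}]+\tfrac2k\Pr[A_j]+2\epsilon k .$$

Choosing $c$ just below the bin gives the corresponding lower bound. Summing over $j$ gives $\Delta\le2/k+2\epsilon k^2\le6\epsilon^{1/3}$. Lemma 4 proves sharpness. $\square$

### A.2 Tools for the Upper Bounds

Consider a regular forecaster in an index family. Choose $[w_-,w_+]\subset I$ containing $u_y(\theta)$ for all $y\in J$ and $\theta\in\operatorname{supp}\pi$. Fix $\kappa\in C_c^1(I)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[w_-,w_+]$.

Given $y_0,y_1\in J$ and $\alpha$, choose $z\in[w_-,w_+]$ with $\{F(y_0)\le\alpha\}=\{u_{y_0}\le z\}$ almost surely. Put $s=u_{y_0}-z$, $t=u_{y_1}$ and $W=G^{-1}(Z)$. Let $W'\sim G$ be independent of $\theta$. Then

$$\Delta=\big|\Pr[s\le0,W\le t]-\Pr[s\le0,W'\le t]\big| .$$

Define positive measures on $\mathbb R^2$ by

$$P(E)=\mathbb E[\kappa(W)\mathbb I_E(s,W-t)],\qquad P'(E)=\mathbb E[\kappa(W')\mathbb I_E(s,W'-t)] .$$

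Both have mass at most one and are supported in a fixed square $[-R,R]^2$. The density of $s$ is at most $C$, because $\pi$ is bounded with compact support and $|b|$ is bounded below on $J$. Since $\kappa G'$ is bounded, $P'$ has density at most $C$.

Write $\nu=P-P'$, $D(\xi)=\int e^{i\langle\xi,x\rangle}d\nu(x)$ and $H=\mathbb I_{[-R,0]}$.

**Lemma 1.** *We have $\Delta\le|\nu(H\otimes H)|+C\epsilon$. Moreover, $|D(\xi)|\lesssim\epsilon(1+|\xi|)^2$ whenever $v(\xi):=\xi_1b(y_0)-\xi_2b(y_1)$ belongs to $\mathcal C_L$.*

*Proof.* Let $f$ be $C^1$ with $f'$ supported in $\operatorname{supp}\kappa$. Then $f(W)$ equals a constant minus $\int f'(w)\mathbb I(W\le w)\,dw$. Since $G'\gtrsim1$ on $\operatorname{supp}\kappa$, every audited group satisfies

$$\big|\mathbb E[\mathbb I_A(f(W)-f(W'))]\big|\lesssim\epsilon\|f'\|_\infty. \tag{1}$$

We have $\mathbb I(w\le t)=\kappa(w)\mathbb I(w\le t)+f_0(w)$, where $f_0(w)=(1-\kappa(w))\mathbb I(w<w_-)$. Applying (1) to $f_0$ proves the first claim.

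For $|y|\le L$, let $x=\langle\theta,b(y)\rangle/|b(y)|$, so that $|x|\le C$. The identity

$$e^{i\lambda x}=e^{i\lambda C}-i\lambda\int_{-C}^Ce^{i\lambda a}\,\mathbb I(x\le a)\,da$$

expresses $e^{i\lambda x}$ through audited groups. By (1) and continuity in $v$,

$$\big|\mathbb E[e^{i\langle v,\theta\rangle}(f(W)-f(W'))]\big|\lesssim\epsilon(1+|v|)\|f'\|_\infty\qquad(v\in\mathcal C_L).$$

For $v=v(\xi)$ and $f(w)=\kappa(w)e^{i\xi_2w}$, the left side is $|D(\xi)|$. $\square$

**Lemma 2** (Smoothing on a Cross). *Let $0<N\le\epsilon^{-1/6}$, and suppose that*

$$|D(\xi)|\lesssim\epsilon|\xi|^2+\sqrt\epsilon\qquad\text{whenever }\min(|\xi_1|,|\xi_2|)\le N. \tag{2}$$

*Then $|\nu(H\otimes H)|\lesssim\epsilon^{1/3}+N^{-2}$. For $N<1$ this holds without (2).*

*Proof.* The case $N<1$ is trivial. Otherwise we may decrease $N$ to a power of two.

Selberg's theorem [13] gives, for each real $n\ge1$, continuous integrable functions $m_n\le H\le M_n$ with Fourier transforms supported in $[-n,n]$ and

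$$\int(M_n-H)=\int(H-m_n)=2\pi/n .$$

Their transforms differ from $\widehat H$ by at most $2\pi/n$, so they are at most $C/(1+|\xi|)$ in modulus. Put $K_n=M_n-m_n$.

*Step 1: one edge at one scale.* Let $1\le n\le N$. Let $f\ge0$ be continuous, with spectrum in $[-n,n]$ and $\int f\lesssim1/n$. Then $\|\widehat f\|_1\lesssim1$. Set $T=(n\epsilon)^{-1/3}\ge1$. Positivity of $P$ and the density bound on $P'$ give

$$\nu(f\otimes m_T)-\frac C{nT}\le\nu(f\otimes H)\le\nu(f\otimes M_T)+\frac C{nT}.$$

By Fourier inversion, (2) and $\epsilon n^2\le\sqrt\epsilon$, both $|\nu(f\otimes m_T)|$ and $|\nu(f\otimes M_T)|$ are at most

$$C\int_{-T}^T\frac{\epsilon\xi_2^2+\sqrt\epsilon}{1+|\xi_2|}\,d\xi_2\lesssim\epsilon T^2+\sqrt\epsilon\log(1/\epsilon).$$

Since $\epsilon T^2=1/(nT)=n^{-2/3}\epsilon^{1/3}$, we obtain

$$|\nu(f\otimes H)|\lesssim n^{-2/3}\epsilon^{1/3}+\sqrt\epsilon\log(1/\epsilon). \tag{3}$$

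*Step 2: summing over scales.* We have

$$M_N=M_1+\sum_{n=2,4,\dots,N}\big[(M_n-m_{n/2})-K_{n/2}\big].$$

Step 1 applies to $M_1$ at scale 1, and to $M_n-m_{n/2}$ and $K_{n/2}$ at scale $n$. Summing (3) gives

$$|\nu(M_N\otimes H)|\lesssim\epsilon^{1/3}+\sqrt\epsilon\log^2(1/\epsilon)\lesssim\epsilon^{1/3}.$$

The same argument bounds $\nu(H\otimes M_N)$. Fourier inversion and (2) also give $|\nu(M_N\otimes M_N)|\lesssim\sqrt\epsilon\log^2(2N)\lesssim\epsilon^{1/3}$.

*Step 3: the corner.* With $E=M_N-H$,

$$H\otimes H=M_N\otimes H+H\otimes M_N-M_N\otimes M_N+E\otimes E .$$

Since $0\le E\le K_N$, $\int K_N\lesssim1/N$ and $\|\widehat K_N\|_1\lesssim1$,

$$|\nu(E\otimes E)|\le P'(K_N\otimes K_N)+|\nu(K_N\otimes K_N)|\lesssim N^{-2}+\sqrt\epsilon .\qquad\square$$

**Lemma 3.** *Let $f$ be entire with $\sup_z|f(z)|e^{-R|\operatorname{Im}z|}<\infty$. Let $a,\ell>0$, and suppose $|f(x)|\le\delta(a+|x|)^2$ for real $|x|\ge\ell$. Then, for real $|x_0|<\ell$,*

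$$|f(x_0)|\le\delta(a+\ell+1)^2e^{(R+2)\ell}.$$

*Proof.* On the plane slit along $(-\infty,-\ell]$ and $[\ell,\infty)$, consider

$$f(z)\left(\frac{\sin(z-x_0)}{z-x_0}\right)^2\exp\!\big(-(R+2)\sqrt{\ell^2-z^2}\big),$$

with the principal square root. This function is holomorphic. It is bounded because $\operatorname{Re}\sqrt{\ell^2-z^2}\ge|\operatorname{Im}z|$. Its boundary values on the slits have modulus at most $\delta(a+\ell+1)^2$. By the Phragmén–Lindelöf principle, the same bound holds at $x_0$. $\square$

### A.3 Tools for the Lower Bounds

Here $F_\theta(y)=G(u_y(\theta))$, and $u_y$ need not be affine. Suppose $\pi\gtrsim1$ on the ball $B(\theta^0,2r)$, and let $B$ be the closed ball of radius $r$ about $\theta^0$. We use the following condition.

**(M)** Every audited group, and every complement of one, either misses $B$ or has probability $\gtrsim1$.

It holds in index families, since a half-space that meets $B$ contains a half-ball of radius $r$ inside $B(\theta^0,2r)$.

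We define label laws by $Y=F^{-1}(G(W))$ and

$$\Pr[W\le w\mid X]=G(w)+q(\theta,w)/\pi(\theta),$$

where $q$ is supported in the product of $B$ and a fixed compact subset of $I$. This is a CDF when $|\partial_wq|$ is below a small fixed constant. For such a law,

$$e(A)\lesssim\int\Big|\int_Aq(\theta,w)\,d\theta\Big|dw,\qquad\Delta(y_0,\alpha,y_1)=\Big|\int_{F_\theta(y_0)\le\alpha}q(\theta,u_{y_1}(\theta))\,d\theta\Big|. \tag{4}$$

By (M), $\mathrm{TCE}_L\lesssim\sup e(A)$, where $A$ ranges over audited groups and their complements.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B(\theta^0,r/2)$ and supported in $B(\theta^0,3r/4)$. Below, $\eta>0$ is a small fixed constant.

**Lemma 4.** *For a regular forecaster in an index family and any $y_1\in J$, some label law has $\mathrm{TCE}_\infty\le\epsilon$ and $\Delta(y_1,1,y_1)\gtrsim\epsilon^{1/3}$.*

*Proof.* Let $t=u_{y_1}$, and choose $\Psi\in C_c^\infty(-1,1)$ with $\Psi'(0)=1$. For small $\delta$, set

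$$q(\theta,w)=\eta\delta\,\chi(\theta)\,\Psi'\big((w-t(\theta))/\delta\big).$$

By (4), $\Delta(y_1,1,y_1)=\eta\delta\int\chi$.

Let $a=b(y_1)/|b(y_1)|^2$, so that $\partial_at=1$. For every half-space $A$, the distribution $\partial_a(\chi\mathbb I_A)$ is a measure of total variation at most $C$. Integration by parts gives

$$\int_Aq\,d\theta=\eta\delta^2\int\Psi\big((w-t)/\delta\big)\,d\big[\partial_a(\chi\mathbb I_A)\big].$$

Integrating the absolute value in $w$ gives $e(A)\lesssim\delta^3$. Take $\delta$ to be a small multiple of $\epsilon^{1/3}$. $\square$

For the logarithmic bound we need cutoffs with controlled high derivatives. Take a smooth probability density supported in $B(0,r/4)$, and shrink it by a factor $m$. Let $\chi_m$ be the convolution of $\chi$ with $m$ copies of the shrunken density. Then $\chi_m\ge0$ is supported in $B$, equals one on $B(\theta^0,r/4)$, and satisfies $\|\chi_m\|_{C^2}\le C$. Placing each derivative on a different copy gives

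$$|\partial_{a_1}\cdots\partial_{a_j}\chi_m|\le(Cm)^j\qquad\text{for }j\le m\text{ and unit vectors }a_i. \tag{5}$$

For a vector field $V$, write $V^*f=-\operatorname{div}(fV)$.

**Lemma 5** (Hidden Wave). *Assume (M). Let $y_0,y_1\in J$ and $\phi=u_{y_0}-\lambda u_{y_1}$ for a fixed $\lambda$. Suppose the audited functions $u_y$ are smooth near $B$, and $u_{y_0}$ is a coordinate of a smooth chart there. Let $\Lambda\ge1$. Suppose that for each $|y|\le L$, a smooth vector field $V$ near $B$ satisfies*

$$Vu_y=0,\qquad V\phi=1,\qquad\|(V^*)^m\chi_m\|_\infty\le(C\Lambda m)^m\quad\text{for all }m\ge1. \tag{6}$$

*Then $\omega_J(\epsilon,L)\gtrsim(\Lambda\log(1/\epsilon))^{-2}$.*

*Proof.* Put $z=u_{y_0}(\theta^0)$, and choose $\kappa\in C_c^1(I)$ equal to one on $u_{y_1}(B)$. Let $N=C_1\Lambda m$ with $C_1$ large, and set

$$q(\theta,w)=\frac\eta N\,\chi_m(\theta)\,\kappa(w)\sin\big(N(\phi(\theta)+\lambda w-z)\big).$$

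Let $A$ be a group at an audited threshold $y$, or its complement. Since $V$ annihilates functions of $u_y$, integrating by parts $m$ times gives

$$\int_A\chi_me^{iN\phi}=(iN)^{-m}\int_A\big((V^*)^m\chi_m\big)e^{iN\phi}.$$

To justify this, first replace $\mathbb I_A$ by a smooth function of $u_y$ and then use bounded convergence. By (4) and (6), $\mathrm{TCE}_L\lesssim(C/C_1)^m\le e^{-m}$. We can therefore achieve $\mathrm{TCE}_L\le\epsilon$ with $m\asymp\log(1/\epsilon)$.

Let $\rho$ be the density of $u_{y_0}-z$ under the measure $\chi_m\,d\theta$. Using the chart, $\rho(0)\gtrsim1$ and $\|\rho''\|_1\lesssim1$, uniformly in $m$. By (4) and two integrations by parts,

$$\Delta(y_0,G(z),y_1)=\frac\eta N\Big|\int_{-\infty}^0\rho(x)\sin(Nx)\,dx\Big|\ge\frac\eta{N^2}\Big(\rho(0)-\frac{\|\rho''\|_1}N\Big)\gtrsim N^{-2}.\qquad\square$$

### A.4 Proof of Theorem 1 and Corollary 1

*Lower bound.* Lemma 4 gives the first term. For $L<\infty$, apply Lemma 5 with $y_0=1$, $y_1=0$ and $\lambda=1$, so that $\phi=\theta_2$. The constant field $V=\partial_2-y\partial_1$ annihilates $u_y=\theta_1+y\theta_2$ and has length at most $2L$. By (5), condition (6) holds with $\Lambda=L$. This gives the second term.

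*Upper bound.* If $L=\infty$, then $\mathcal C_L=\mathbb R^2$, and Lemmas 1 and 2 apply with $N=\epsilon^{-1/6}$.

Let $L<\infty$ and write $\xi_\pm=\xi_1\pm\xi_2$. The first coordinate of $v(\xi)$ is $\xi_-$. The second has modulus at most $|\xi_1|+|\xi_2|=\max(|\xi_+|,|\xi_-|)$. Lemma 1 therefore gives

$$|D(\xi)|\lesssim\epsilon(1+|\xi|)^2\qquad\text{if }|\xi_-|\ge|\xi_+|/L. \tag{7}$$

Set

$$N=\min\Big\{\epsilon^{-1/6},\ \frac{L\log(1/\epsilon)}{24(R+2)}\Big\}.$$

We may assume $N\ge1$. It remains to verify (2) when $|\xi_-|<|\xi_+|/L$. Since $L\ge2$, such a point has

$$\min(|\xi_1|,|\xi_2|)=\tfrac12(|\xi_+|-|\xi_-|)\ge\tfrac14|\xi_+| .$$

If it lies in the cross, then $|\xi_+|\le4N$.

For fixed $\xi_+$, the function $D$ is entire in $\xi_-$ and bounded by $2e^{R|\operatorname{Im}\xi_-|}$. Apply Lemma 3, using (7), with $\ell=|\xi_+|/L$ and $a=1+|\xi_+|$. This gives

$$|D(\xi)|\lesssim\epsilon N^2e^{4(R+2)N/L}\le\epsilon\cdot\epsilon^{-1/3}\cdot\epsilon^{-1/6}=\sqrt\epsilon .$$

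Lemmas 1 and 2 now give $\Delta\lesssim\epsilon^{1/3}+N^{-2}$, which proves the theorem.

*The corollary.* On $\operatorname{supp}\pi$, the vector $\theta$ is bounded and $\theta_2$ is bounded away from zero. Also $\Phi^{-1}(1-\tau)\asymp\sqrt{\log(1/\tau)}$. For small $\tau$ there are thus $2\le L_1\le L_2$, both of order $\sqrt{\log(1/\tau)}$, with the following properties. If $|y|\le L_1$, then $F(y)\in(\tau,1-\tau)$ almost surely, so all groups at $y$ are audited. If $|y|>L_2$, every audited group at $y$ has probability zero or one. The worst-case gap therefore lies between $\omega_J(\epsilon,L_2)$ and $\omega_J(\epsilon,L_1)$. $\square$

### A.5 Proof of Theorem 2

*(3 implies 2.)* Under threshold calibration, $\Pr[Z\le c\mid F]-c$ is invisible for every $c$, and hence zero.

*(2 implies 1.)* Distribution calibration gives $\Pr[Y\le y_1\mid F]=F(y_1)$.

*(1 implies 3.)* Let $g$ be invisible and let $\psi\in C_c^1(0,1)$. For small $\eta>0$, define a label law by

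$$\Pr[Z\le c\mid X]=c+\eta g(F)\psi(c),\qquad Y=F^{-1}(Z).$$

This law makes the forecaster threshold-calibrated, and

$$\Delta(y_0,\alpha,y_1)=\eta\,\big|\mathbb E[g(F)\psi(F(y_1))\mathbb I(F(y_0)\le\alpha)]\big| .$$

By statement 1, $g(F)\psi(F(y_1))$ is invisible. By induction, every product $g(F)\prod_{j=1}^k\psi_j(F(y_j))$ is invisible, and so has mean zero.

Indicators of open subintervals of $(0,1)$ are bounded pointwise limits of such functions $\psi$. The signed measure $g\,d\Pr$ therefore vanishes on all finite intersections of events $\{F(y_j)\in I_j\}$, where the $I_j$ are open subintervals of $(0,1)$. These intersections generate $\sigma(F)$, so $g=0$ almost surely. $\square$

### A.6 Proof of Proposition 2

(a) If $g$ is invisible, then $\mathbb E[ge^{i\lambda(\theta_1+y\theta_2)}]=0$ for all $\lambda,y$. The points $\lambda(1,y)$ are dense in $\mathbb R^2$. Continuity and uniqueness of Fourier transforms give $g=0$.

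(b) Let $Q=\partial_{a_1}\partial_{\beta_2}-\partial_{a_2}\partial_{\beta_1}$. For every $y$,

$$Q=(\partial_{\beta_2}-y\partial_{a_2})\,\partial_{a_1}-(\partial_{\beta_1}-y\partial_{a_1})\,\partial_{a_2}.$$

The value $F(y)$ is constant along each of the two fields in parentheses. Let $\chi\ne0$ be smooth with compact support in the given ball. Integrating along the lines of these fields gives $\int_{F(y)\le\alpha}Q\chi=0$ for all $y$ and $\alpha$. Also $Q\chi\ne0$, as its Fourier transform shows.

The parametrization is continuous and injective on the compact support of $\chi$, so the image of the signed measure $Q\chi\,d\theta$ on CDFs is nonzero. If $\pi$ is the parameter density, then $g=\mathbb E[Q\chi/\pi\mid F]$ is a nonzero invisible function. $\square$

### A.7 Proof of Theorem 3

The three conditions on $\mathcal C$ are mutually exclusive and exhaustive.

*Case 1.* Apply Lemmas 1 and 2 with $N=\epsilon^{-1/6}$, together with Lemma 4.

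*Case 3.* Let $p$ be the homogeneous polynomial. The function $p(\partial)\chi$ is nonzero, and its Fourier transform vanishes on $\mathcal C$. Its projection in each direction $b(y)$ is therefore zero. Since the vectors $b(y)$ span $\mathbb R^d$, the parameter $\theta$ is a function of $F$. Thus $p(\partial)\chi/\pi$ is a nonzero invisible function. Theorem 2 gives a threshold-calibrated label law with a positive gap at some $y_0,y_1$.

*Case 2, lower bound.* Suppose $b(y_0)-\lambda b(y_1)\in\mathcal C$ for all $y_0,y_1,\lambda$. By scaling and closure, $\mathcal C$ would be closed under addition. It would then be a subspace containing a spanning set, contrary to $\mathcal C\ne\mathbb R^d$.

Hence some $a=b(y_0)-\lambda b(y_1)$ has positive distance from $\mathcal C$. For each $y$, let $a_y$ be the component of $a$ orthogonal to $b(y)$. The constant fields $V=a_y/|a_y|^2$ are uniformly bounded and satisfy (6) with $\Lambda=1$. Lemma 5 applies to every $J$ containing $y_0$ and $y_1$.

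*Case 2, convergence.* If $g$ is invisible, the homogeneous polynomial $v\mapsto\mathbb E[g\langle\theta,v\rangle^k]$ vanishes on $\mathcal C$, and hence identically. All moments of $g\pi$ are thus zero. Since its support is compact, $g=0$.

Now take any sequence of label laws with $\mathrm{TCE}_\infty\to0$, and any sequence of triples $(y_0,z,y_1)$ as in Section A.2. Pass to a subsequence along which the triples converge and the laws of $(\theta,Z)$ converge weakly. Hyperplanes are $\pi$-null, so the limit has $e(A)=0$ for every threshold group. By Theorem 2, it is the product of $\pi$ and the uniform law.

Under this product, the boundary of the limiting event $\{u_{y_0}\le z,\ Z\le F(y_1)\}$ is null. Both probabilities that define $\Delta$ therefore converge to the same limit. Hence $\omega_J(\epsilon,\infty)\to0$.

*Case 2, upper bound for $d=2$.* Since $b(J)$ is a compact subset of the interior of $\mathcal C$, there is $\eta_0>0$ such that $v(\xi)\in\mathcal C$ whenever $|\xi_2|\le\eta_0|\xi_1|$ or $|\xi_1|\le\eta_0|\xi_2|$. Set

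$$N=\min\Big\{\epsilon^{-1/6},\ \frac{\eta_0\log(1/\epsilon)}{6(R+2)}\Big\},$$

and assume as before that $N\ge1$. For $|\xi_2|\le N$, Lemma 1 gives (2) when $|\xi_1|\ge N/\eta_0$. For the remaining $\xi_1$, Lemma 3 with $\ell=N/\eta_0$ gives $|D|\lesssim\epsilon N^2e^{(R+2)N/\eta_0}\le\sqrt\epsilon$. The other arm of the cross is symmetric. Lemmas 1 and 2 give $\Delta\lesssim\log^{-2}(1/\epsilon)$. $\square$

### A.8 Proof of Theorem 4

We apply Lemma 5 with $G$ the identity and $u_y=F_\theta(y)$. Choose $\lambda$ so that $\phi=u_{y_0}-\lambda u_{y_1}$ satisfies $\partial_v\phi(\theta^0)=0$. The two gradients are independent, so some vector $a$ satisfies $\partial_a\phi(\theta^0)=1$. Define

$$V=\frac{(\partial_vu_y)\,\partial_a-(\partial_au_y)\,\partial_v}{(\partial_vu_y)(\partial_a\phi)-(\partial_au_y)(\partial_v\phi)} .$$

Then $Vu_y=0$ and $V\phi=1$. At $\theta^0$ the denominator is $\partial_vu_y$, which is bounded away from zero for $|y|\le L$. For small $r$, the coefficients of $V$ are therefore holomorphic and uniformly bounded on polydiscs of a fixed radius $r'$ about the points of $B$. Shrinking $r$ further, we may assume that $u_{y_0}$ is a chart coordinate, and that $|\nabla u_y|\gtrsim1$ with uniformly bounded Hessians on $B(\theta^0,2r)$.

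From any point of $B$, a fixed short step along either sign of $\nabla u_y$ changes $u_y$ in that direction by at least a fixed amount. A group or complement that meets $B$ thus contains a ball of fixed radius inside $B(\theta^0,2r)$. This proves (M).

It remains to prove the bound in (6). The value of $(V^*)^m\chi_m$ at a point depends only on the Taylor polynomial of $\chi_m$ of degree $m$ at that point. By (5), this polynomial is bounded by $e^{Cm}$ on the polydisc of radius $r'$. Apply $V^*$ to it $m$ times, shrinking the radius by $r'/(2m)$ each time. By Cauchy's estimate, each application costs a factor of at most $Cm$. Hence $\|(V^*)^m\chi_m\|_\infty\le(Cm)^m$ after enlarging $C$, and Lemma 5 applies with $\Lambda=1$. $\square$
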